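# Limits of the Virial Expansion for Time-Reversal Invariant Disordered Systems: Divergent Examples at Arbitrarily Weak Hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the virial expansion for real symmetric Gaussian matrices with unit diagonal variances and off-diagonal variances $B^2F(|i-j|)$. The observable is the zero-frequency part of the local two point function, that is, the inverse participation ratio at the band centre. If $F$ decays exponentially, the series has a positive radius of convergence in the density of sites. This condition is sharp: below any positive non-increasing envelope that does not decay exponentially, we construct a monotone step profile for which the radius is zero for every $0<B\le1$. For band matrices of half-width $W$ and small $B$, the series converges if $W\le c\ln(1/B)$ and contains terms larger than $1/B$ if $W\ge C\ln(1/B)$. Below any power law, we construct a step profile whose high-order terms grow as a power of the matrix size along a sequence of sizes.

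## 1. Introduction

Almost diagonal random matrix theories (ADRMT) model disordered insulators and critical systems with strong multifractality. The main analytical tool for them is the virial expansion (VE), which orders a correlation function by the number $m$ of interacting levels. It grew out of the counting of resonances [2, 3]. It was introduced by Yevtushenko and Kravtsov [4] and put in supersymmetric form by Yevtushenko and Ossipov [5]. Kronmüller, Yevtushenko and Cuevas [1] extended it to the orthogonal class and calculated the two-level term for a generic variance profile. Later work applied it to critical exponents [6] and to the strongly coupled $\sigma$-model [7].

The VE is justified by power counting: at a fixed ratio $\omega/B$ of frequency to hopping, each additional level costs a factor $B$. As noted in [5], this orders the series only if the virial coefficients are bounded uniformly in $\omega/B$, which fails for nearly ergodic states. Deep in an insulator one might expect no difficulty. The rigorous strong-disorder expansions known to us do not decide the matter. They treat the averaged one point function [8, 9] or correlations at well separated energies [10].

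We consider the limit $\omega\to0$, in which the local two point function of [1] gives the inverse participation ratio (IPR). We prove three results about the exact $m$-level terms of its VE.

1. For band matrices of half-width $W$ and small $B$, the $m$-level term is of order $B^2$, with an explicit coefficient, for all $m$ between an absolute constant and $\min\{W+2,\,c\ln(1/B)\}$. Higher terms are all small if $W\le c\ln(1/B)$, and some exceed $1/B$ if $W\ge C\ln(1/B)$ (Theorem 1).
2. For every $\alpha>0$ there is a step profile $F(r)\le r^{-2\alpha}$ for which each sufficiently high term grows as $N^{m-1-2\alpha}$ along a sequence of matrix sizes $N$ (Theorem 2).
3. A positive non-increasing envelope for $F$ guarantees a positive radius of convergence if and only if it decays exponentially (Theorem 3). The counterexamples diverge for every $0<B\le1$, although their IPR is within $O(B^{1/4})$ of that of a diagonal matrix.

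The mechanism is the following. Two sites that are too far apart for a direct hop can resonate through their common neighbours. The effective hopping $T$ is a sum over paths with random signs, as in the work of Nguyen, Spivak and Shklovskii [11], and the resonance lowers the IPR in proportion to $|T|$. Since $|T|$ is not smooth, it couples all the intermediate sites at no further cost in $B$. The main work is to show that nothing cancels this contribution.

Our divergent examples have steps. We make no claim about the critical power law ensemble itself or about fixed $\omega\neq0$, and the two-level formulas of [1] are not in question.

Section 2 contains the definitions, and Section 3 gives upper bounds for the VE. Section 4 states a generic formula for high-order terms, which is proved in the Appendix. It is applied to band matrices in Section 5, to power law envelopes in Section 6, and to the radius of convergence in Section 7.

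## 2. Main Definitions

Let $H$ be a real symmetric matrix indexed by $\mathbb Z$, with independent centred Gaussian entries on and above the diagonal:
$$\langle H_{ii}^2\rangle=1,\qquad \langle H_{i\ne j}^2\rangle=b_{ij}=B^2F(|i-j|),\qquad 0<B\le1,\quad 0\le F\le 1. \tag{1}$$
For a finite set $U$, let $H_U$ be the principal submatrix and put $U'=U\setminus\{0\}$. Let $\rho$ be the standard normal density and $\rho_0=\rho(0)$. For $U\ni0$, the weight of the zero-frequency pole of $\langle G^R_{00}G^A_{00}\rangle$ is
$$I(U)=\lim_{\eta\downarrow0}\frac{\eta}{\pi}\big\langle|(i\eta-H_U)^{-1}_{00}|^2\big\rangle=\Big\langle\sum_n\psi_n(0)^4\,\delta(E_n)\Big\rangle . \tag{2}$$
This is the IPR at the band centre, weighted with the density of states.

Let $v=(H_{i0})_{i\in U'}$. Let $\psi$ be the vector with $\psi_0=1$ and $(H_U\psi)_i=0$ for $i\neq0$. Then $\psi_{U'}=-H_{U'}^{-1}v$ and $(H_U\psi)_0=H_{00}-\Sigma$, where $\Sigma=-v^T\psi_{U'}$.

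By the Schur formula, the reciprocal of the Green's function in (2) is $x+iy-H_{00}$, where $x\to\Sigma$, $y/\eta\to\|\psi\|^2$ and $y\ge\eta$. Averaging over $H_{00}$ and using dominated convergence gives the standard representation
$$I(U)=\langle f_U\rangle,\qquad f_U=\frac{\rho(\Sigma)}{\|\psi\|^2}\in[0,\rho_0]. \tag{3}$$
In particular, $I(U)$ is continuous in the variances.

We use the Wegner and Minami estimates [12–14]. Consider a real symmetric $k\times k$ matrix with independent standard normal diagonal entries and fixed off-diagonal entries. If $\mathcal N(x)$ is the number of its eigenvalues in $[-x,x]$, then
$$\langle\mathcal N(x)\rangle\le2\rho_0kx\le kx,\qquad \big\langle\mathcal N(x)\,\mathbf 1\{\mathcal N(y)\ge2\}\big\rangle\le k^2xy . \tag{4}$$
For the first bound, the $(i,i)$ entry of the spectral projector on $[-x,x]$ has average at most $2\rho_0x$ over $H_{ii}$. For the second, $\mathcal N(y)\ge2$ forces an eigenvalue in $[-y,y]$ after row and column $i$ are deleted, and this event does not depend on $H_{ii}$.

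## 3. The Virial Expansion

In [1], the interaction of the supermatrices is expanded in graphs of Mayer functions, and the $m$-level term collects the graphs on $m$ sites. Setting to zero all variances outside $U$ retains exactly the graphs inside $U$ and gives the Green's function of $H_U$. By inclusion–exclusion, as in any linked-cluster expansion [15], the $m$-level term of (2) is therefore
$$I^{(m)}=\sum_{S\ni0,\ |S|=m}I_c(S),\qquad I_c(S)=\sum_{0\in U\subset S}(-1)^{|S\setminus U|}I(U). \tag{5}$$
No saddle-point approximation is made. We write $I^{(m)}_N$ when the clusters $S$ are restricted to the $N$ sites centred at $0$.

For a finite set $\Lambda\ni0$,
$$\sum_{0\in S\subset\Lambda}I_c(S)z^{|S|-1}=\sum_{0\in U\subset\Lambda}z^{|U|-1}(1-z)^{|\Lambda\setminus U|}I(U). \tag{6}$$
Thus $\sum_mI^{(m)}z^{m-1}$ is the expansion in the density $z$ of sites, and the VE is this series at $z=1$. Throughout, $m=|S|$ and $d(S)=\max_{i\in S}|i|$.

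The following upper bound uses the fractional moment method [16] in its self-avoiding walk form [17].

**Lemma 1.** *Let $\Gamma_S(q)$ be the sum of $\prod 2b_{ij}^{1/4}$ over self-avoiding walks in $S$ from $0$ to $q\in S'$, the product running over the steps. Then $|I_c(S)|\le C^m\Gamma_S(q)^{1/2}$ with an absolute constant $C$. In particular, if $m\ge2$, $\mu\ge0$ and $\sum_{j\in S\setminus\{i\}}2b_{ij}^{1/4}e^{2\mu|i-j|}\le\kappa$ for all $i\in S$, then*
$$|I_c(S)|\le\sqrt\kappa\,[C(1+\kappa)]^m e^{-\mu d(S)}. \tag{7}$$

*Proof.* Let $0,q\in U\subset S$. The resolvent identity writes $\psi_q$ as a sum, over self-avoiding walks $0=i_0,\dots,i_n=q$, of
$$\prod_{k=1}^n(-H_{i_{k-1}i_k})\big(H^{-1}_{U\setminus\{i_0,\dots,i_{k-1}\}}\big)_{i_ki_k}.$$
Take the power $1/2$ and average successively over $H_{i_1i_1},H_{i_2i_2},\dots$, using $\sup_a\int\rho(x)|x-a|^{-1/2}dx\le2$. Then average over the off-diagonal entries. This gives $\langle|\psi_q|^{1/2}\rangle\le\Gamma_S(q)$.

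Let $\psi^\circ$ be the vector of $U\setminus\{q\}$, extended by zero. Let $G=H^{-1}_{U'\setminus\{q\}}$, and let $v^{(q)}$ be the off-diagonal part of column $q$. Then $\|\psi-\psi^\circ\|\le|\psi_q|(1+\|G\|\|v^{(q)}\|)$, and (3) gives
$$|f_U-f_{U\setminus\{q\}}|\le\min\big\{1,\ (1+\|v\|)\|\psi-\psi^\circ\|\big\}. \tag{8}$$
By (4), the average of $\|G\|^{1/2}$ over the diagonal is at most $2\sqrt m$. The inequality $\min\{1,x\}\le x^{1/4}$ and Cauchy–Schwarz bound the average of (8) by $Cm\,\Gamma_S(q)^{1/2}$. Pairing $U$ with $U\setminus\{q\}$ in (5) proves the first claim. For (7), take $|q|=d(S)$ and use $\Gamma_S(q)\le e^{-2\mu|q|}\sum_{n=1}^{m-1}\kappa^n$. ∎

We record three consequences.

*Summation.* The bound (7) can be summed over clusters by means of
$$\sum_{S:\ d(S)=d}x^{m-1}\le(1+x)^{2d},\qquad x\ge0. \tag{9}$$

*Continuity.* If $F(r)\le e^{-\sqrt r}$, each walk to the farthest site has a step of length at least $d(S)/m$. Hence $|I_c(S)|\le C_m\exp(-\frac18\sqrt{d(S)/m})$. So every $I^{(m)}$ is finite. It is also uniformly continuous in $(B,F)$ on this compact family, with the supremum norm on $F$.

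*Localization.* The bound (8) also holds with $\psi^\circ$ replaced by the unit vector $e_0$ and $f_{U\setminus\{q\}}$ by $\rho_0$. Summing $\Gamma_U(q)$ over $q$ gives, uniformly in $U$,
$$0\le\rho_0-I(U)\le C\sqrt{\kappa_0},\qquad \kappa_0=4\sqrt B\sum_{r\ge1}F(r)^{1/4}. \tag{10}$$

## 4. Generic Result for the High-Order Terms

We call the variances a *step profile* if they are non-increasing in $r=|i-j|$ and
$$b_{ij}=\epsilon^2\quad\text{for }R_0<r\le R,\qquad b_{ij}=0\quad\text{for }r>R .$$
The variances at distances up to $R_0$ need not be small. The *blocks* of a set $U$ are its connected components when sites at distance at most $R_0$ are joined. The block containing $0$ is the root block $K_0$.

Fix $0<\gamma\le1/100$ and put
$$\ell=\ln(1/\epsilon),\qquad w=\epsilon^{2-5\gamma},\qquad \nu=\lceil4/\gamma\rceil .$$
We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le C\ell^Cy$ with $C$ depending only on $\gamma$.

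Let $\xi=\psi/\|\psi\|$ be the normalized vector of the isolated root block. Let $L$ be another block, and let $\lambda_n,\phi_n$ be the eigenvalues and unit eigenvectors of $H_L$. The effective hopping between the two states is
$$T=\xi^T\Big(H_{K_0L}-\sum_{K\neq K_0,L}H_{K_0K}H_K^{-1}H_{KL}\Big)\phi_n . \tag{11}$$
Define
$$J(U)=2\sum_{L\ne K_0}\Big\langle f_{K_0}\sum_n\delta(\lambda_n)\int_{1/w}^\infty\frac{\cos sT}{s^2}\,ds\Big\rangle . \tag{12}$$

The $\delta$-function is understood as follows. The variable $y_L=\operatorname{tr}H_L/|L|$ is Gaussian and independent of the traceless part of $H_L$. It shifts $\lambda_n$ without changing $\phi_n$. Given all other variables, $\lambda_n$ has a density $p_n$, and $\delta(\lambda_n)$ stands for $p_n(0)$. By (4), $\langle\sum_np_n(0)\rangle\le\rho_0|L|$, so $|J(U)|\le w|U|$. Define $J_c(S)$ from $J$ as in (5).

**Proposition 1.** *Consider a step profile with $\ell R_0\le R$ and with $\epsilon$ sufficiently small, depending only on $\gamma$. Every cluster $S$ with more than $2\nu$ blocks satisfies*
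$$|I_c(S)-J_c(S)|\le50^m\epsilon^{11/5}. \tag{13}$$

The proof is in the Appendix. To evaluate $J$, note that for fixed $\xi$ and $\phi_n$ the terms of (11) are independent and symmetric. Therefore
$$\langle\cos sT\rangle=e^{-s^2b_*/2}\prod_{K\ne K_0,L}\Phi_K(s),\qquad b_*=\sum_{i\in K_0,\,k\in L}\xi_i^2\phi_n(k)^2b_{ik}, \tag{14}$$
with $\Phi_K\in[-1,1]$. The factor $\Phi_K$ depends on $\xi$ and $\phi_n$ only through the variances $\sum_i\xi_i^2b_{ik}$ and $\sum_i\phi_n(i)^2b_{ik}$ for $k\in K$.

For a single site $K=\{k\}$, we have $\Phi_K=1$ if either variance vanishes. If both equal $\epsilon^2$, then $\Phi_K=\Phi(s\epsilon^2)$, where
$$\Phi(x)=\int\frac{|E|\,\rho(E)\,dE}{\sqrt{E^2+x^2}}=e^{x^2/2}\operatorname{erfc}\frac x{\sqrt2},\qquad 1-x\le\Phi(x)\le\frac1x .$$
For $k\ge2$, put
$$a_k=\int_0^\infty\frac{(1-\Phi(x))^k}{x^2}\,dx\ \ge\ \int_1^\infty\Big(1-\frac1x\Big)^k\frac{dx}{x^2}=\frac1{k+1}. \tag{15}$$

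Call $S$ a *bridge* if it contains a site $q$ with $|q|>R$ and all its other sites lie within distance $R$ of both $0$ and $q$. Suppose that all blocks of $S$ are single sites and $m>2\nu$.

The term $L=\{q\}$ of (12) survives inclusion–exclusion only if all remaining sites are coupled to both $0$ and $q$. It then equals
$$\frac1\pi\int_{1/w}^\infty e^{-s^2b_{0q}/2}\big(\Phi(s\epsilon^2)-1\big)^{m-2}\frac{ds}{s^2}.$$
This is smaller than $\epsilon^3$ if $|q|\le R$. If $|q|>R$, extending the integral to $0$ changes it by at most $\epsilon^3$. Hence
$$J_c(S)=(-1)^m\frac{a_{m-2}}\pi\,\epsilon^2\,\mathbf 1\{S\text{ is a bridge}\}+O(m\epsilon^3). \tag{16}$$
The sites $0$ and $q$ have $2R+1-|q|$ common neighbours, so the number of bridges with $m$ sites is
$$2\sum_{n=1}^R\binom n{m-2}=2\binom{R+1}{m-1}. \tag{17}$$

## 5. Application to Band Matrices

**Theorem 1.** *Let $F(r)=1$ for $r\le W$ and $F(r)=0$ otherwise. There are positive absolute constants $m_0,B_0,c,C$ such that the following holds for $B\le B_0$.*

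*(i) If $m_0\le m\le\min\{W+2,\ c\ln(1/B)\}$, then*
$$I^{(m)}=(-1)^m\,\frac2\pi\binom{W+1}{m-1}a_{m-2}\,B^2\,\big(1+O(B^{1/10})\big). \tag{18}$$

*(ii) If $W\ge C\ln(1/B)$, then $|I^{(m)}|\ge1/B$ for $m=\lfloor c\ln(1/B)\rfloor$.*

*(iii) If $W\le c\ln(1/B)$, the VE converges to $\lim_{N\to\infty}I$, and $\sum_{m\ge2}|I^{(m)}|\le CB^{1/8}$.*

*Proof.* Take $R_0=0$, $R=W$, $\epsilon=B$, $\gamma=1/100$ and $m_0=2\nu+1$. All blocks are single sites.

(i) The number of clusters with $d(S)\le48W$ is at most $\binom{96W}{m-1}\le C^m\binom{W+1}{m-1}$. By (13), (16) and (17), they give the main term of (18) with an error at most $C^m\binom{W+1}{m-1}B^{11/5}$.

For the other clusters, use (7) with $\mu=\ell/(8W)$ and $\kappa\le2mB^{1/4}\le1$. For $m\le\ell/16$, their total is at most
$$C^m\sum_{d>48W}\binom{2d}{m-2}e^{-\mu d}\le\frac{C^m(2W)^{m-2}}{(m-2)!}\sum_{d>48W}e^{-\ell d/(16W)}\le C_1^m\binom{W+1}{m-1}B^3 .$$
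By (15), both errors are of relative size $O(B^{1/10})$ when $m\le c\ell$ with $c$ small.

(ii) By (i) and (15), $|I^{(m)}|\ge B^2(W/m)^{m-1}/(2m)$. For $m=\lfloor c\ell\rfloor$ and $W\ge C\ell$, this exceeds $1/B$ if $C$ is large.

(iii) With the constant $C$ of (7), fix $\mu$ so that $(1+2C)^2e^{-\mu}\le1/2$. If $W\le c\ell$ with $c$ small, we may take $\kappa=4W\sqrt B\,e^{2\mu W}\le B^{1/4}$. Then (7) and (9) give $\sum_{S\neq\{0\}}|I_c(S)|=O(B^{1/8})$. Formula (6) at $z=1$ identifies the sum. ∎

Thus the VE is controlled by a parameter of the form $Be^{\mathrm{const}\cdot W}$. For $W=\lceil C\ln(1/B)\rceil$, the exact IPR tends to its diagonal value as $B\to0$ by (10), while the largest term of the series tends to infinity.

## 6. Application to Power Law Envelopes

**Theorem 2.** *For every $\alpha>0$ there are an integer $m_1$, a sequence $R_n\to\infty$ and a positive non-increasing profile $F(r)\le r^{-2\alpha}$ with the following property. For every $m\ge m_1$ and every $0<B\le1$, along the sizes $N=4R_n+1$,*
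$$I_N^{(m)}\sim(-1)^m\frac{2a_{m-2}}{\pi\,(m-1)!}\,B^2R_n^{\,m-1-2\alpha},\qquad n\to\infty. \tag{19}$$

*Proof.* Take $\gamma=\min\{1/100,\,1/(10\alpha)\}$ and $m_1>2\nu+1+2\alpha$. First consider a step profile with $\epsilon=BR^{-\alpha}$ on the sites $[-2R,2R]$. Let $R\to\infty$ with $R_0$ and $m\ge m_1$ fixed and $B$ bounded away from zero. The following contributions are all $o(R^{m-1}\epsilon^2)$.

- Clusters with at most $2\nu$ blocks contribute $O(R^{2\nu})$.
- For the other clusters, replacing $I_c$ by $J_c$ costs $O(R^{m-1}\epsilon^{11/5})$.
- Those among them that have a block of more than one site number $O(R^{m-2})$, and each has $J_c=O(w)=O(\epsilon^2R^{1/2})$.

For the remaining clusters, (16) and (17) give the right-hand side of (19).

Now put $R_1=1$, $F(1)=1$ and $F(r)=R_n^{-2\alpha}$ for $R_{n-1}<r\le R_n$. Given $R_{n-1}$, choose $R_n$ so large that, for the profile truncated at $R_n$, (19) holds with relative error at most $1/n$ for $m_1\le m\le n$ and $1/n\le B\le1$. At $N=4R_n+1$ there are finitely many clusters, and their weights are continuous in the variances. Hence, if $R_{n+1}$ is large enough, restoring the tail of $F$ adds a relative error at most $1/n$. These requirements can be met inductively. ∎

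## 7. The Radius of Convergence

**Theorem 3.** *Let $h:\mathbb N\to(0,1]$ be non-increasing.*

*(i) If $\limsup_r r^{-1}\ln h(r)<0$, there is $z_0>0$ such that $\sum_m|I^{(m)}|z_0^{m-1}<\infty$ for all $F\le h$ and $0<B\le1$.*

*(ii) Otherwise there is a positive non-increasing profile $F(r)\le\min\{h(r),e^{-\sqrt r}\}$ such that, for every $0<B\le1$, all the terms $I^{(m)}$ are finite and*
$$\limsup_{m\to\infty}|I^{(m)}|^{1/m}=\infty .$$

For the profile in (ii), the bound (10) gives $0\le\rho_0-I(U)\le CB^{1/4}$ for all $U$.

Part (i) follows from Section 3. If $h(r)\le Ae^{-ar}$, then (7) applies with $\mu=a/16$ and a finite $\kappa$, and (9) gives convergence for small $z_0$. For part (ii), we first treat a single step on top of an arbitrary short-range background.

### 7.1. A single step

**Proposition 2.** *For every $R_0\ge1$ there is $c>0$ such that any step profile with $\sqrt R/2\le\ell\le cR$ satisfies*
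$$|I^{(m)}|^{1/m}\ge cR/\ell\qquad\text{for some }m\in[c\ell,5\ell].$$

*Proof.* All constants, including those in $\prec$, may now depend on $R_0$. We choose small constants $\beta$, $\gamma$ and $c$, in this order. The hypothesis implies that $R$ and $\ell$ are large and that $R\prec1$. Put
$$z=\beta\ell/R,\qquad\Lambda=[-48R,48R],\qquad\mathcal J=\sum_{0\in S\subset\Lambda}J_c(S)(-z)^{m-1}.$$
We show that $\mathcal J$ is large, and then that this must come from terms $I^{(m)}$ with $m$ of order $\ell$.

*Step 1: factorization.* Apply (6) to $J$ and insert (12) and (14). Let $t=|K_0|+|L|$, and let $\partial$ be the set of the other sites of $\Lambda$ within distance $R_0$ of $K_0\cup L$. Then
$$\mathcal J=2\sum_{K_0,L}(-z)^{t-1}(1+z)^{|\partial|}\Big\langle f_{K_0}\sum_np_n(0)\int_{1/w}^\infty e^{-s^2b_*/2}\,Z_{\Lambda\setminus(K_0\cup L\cup\partial)}\,\frac{ds}{s^2}\Big\rangle, \tag{20}$$
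where
$$Z_Y=\sum_{U\subset Y}(-z)^{|U|}(1+z)^{|Y\setminus U|}\prod_{\text{blocks }K\text{ of }U}\Phi_K(s).$$
We claim that, for small $z$ and $k\in Y$,
$$Z_Y/Z_{Y\setminus\{k\}}=1+z(1-\Phi_{\{k\}})+O(z^2)\ \in\ [e^{-3z},e^{3z}]. \tag{21}$$
This follows by induction on $|Y|$, in the manner of Dobrushin [18]. Separating the block that contains $k$ gives
$$Z_Y=(1+z)Z_{Y\setminus\{k\}}+\sum_{K\ni k}(-z)^{|K|}(1+z)^{|\partial K|}\,\Phi_K\,Z_{Y\setminus(K\cup\partial K)},$$
where $\partial K$ is the set of the other sites of $Y$ within distance $R_0$ of $K$. By induction, $Z_{Y\setminus(K\cup\partial K)}/Z_{Y\setminus\{k\}}=e^{O(z|K|)}$. At most $nR_0^{n-1}$ blocks of size $n$ contain $k$. The block $K=\{k\}$ therefore contributes $-z\Phi_{\{k\}}+O(z^2)$ to the ratio, and the larger blocks contribute $O(z^2)$. This proves (21). In particular, $Z_Y>0$.

*Step 2: a lower bound for $|\mathcal J|$.* We split the pairs $(K_0,L)$ in (20) into three classes.

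First, suppose that all distances between $K_0$ and $L$ are at most $R$. Then $b_*=\epsilon^2$, and the factor $\exp(-\epsilon^2/2w^2)$ makes the total of these pairs smaller than $\epsilon^3$.

Second, the pairs $K_0=\{0\}$, $L=\{q\}$ with $|q|>R$ have $b_*=0$. Denote their partition functions by $Z^{(q)}(s)$. They contribute
$$-\frac z\pi\,(1+O(z))\,\mathcal Z,\qquad \mathcal Z=\sum_{R<|q|\le48R}\int_{1/w}^\infty Z^{(q)}(s)\frac{ds}{s^2}>0 .$$

Every remaining pair has $t\ge3$, and $L$ contains a site of modulus greater than $R-tR_0$. We can therefore assign to it a site $q\in\Lambda$ with $|q|>R$ such that $L$ lies within distance $2tR_0$ of $q$.

Delete all sites within distance $3tR_0$ of the points $0,\pm R,q,q\pm R$. At every remaining site $k$,
$$\sum_i\xi_i^2b_{ik}=b_{0k},\qquad\sum_i\phi_n(i)^2b_{ik}=b_{qk}.$$
After this deletion, the partition function of the pair coincides with that of $(\{0\},\{q\})$. By (21), the original partition function is at most $e^{Ctz}Z^{(q)}(s)$. At most $C^t$ pairs of size $t$ are assigned to a given $q$. The third class thus contributes at most $\sum_{t\ge3}C^tz^{t-1}\mathcal Z=O(z^2)\mathcal Z$ in modulus.

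Finally, take $q=R+1$ and $s\ge2/\epsilon^2$. Each site $R_0<k\le R-R_0$ has $\Phi_{\{k\}}=\Phi(s\epsilon^2)\le1/2$. By (21),
$$\ln Z^{(q)}(s)\ge z(R-2R_0)/2-O(z^2R)\ge zR/3=\beta\ell/3 .$$
Hence $\mathcal Z\ge\frac12\epsilon^{2-\beta/3}$. Since $1/z\prec1$, we obtain
$$|\mathcal J|\ge\epsilon^{2-\beta/4}. \tag{22}$$

*Step 3: comparison with the VE.* We estimate four sums, each with weight $z^{m-1}$.

(a) *Large or distant clusters.* Take $\mu=\ell/(8R)$ in (7). Then $\kappa\le4R_0e^{2\mu R_0}+4R\epsilon^{1/4}$ is bounded, so $|I_c(S)|\le C_1^me^{-\mu d(S)}$. Set $\beta=\min\{10^{-5},1/(64C_1)\}$. By (9),
$$\sum_{S:\ d(S)=d}|I_c(S)|(2z)^{m-1}\le C_1e^{-\mu d/2}.$$
It follows that the sum of $|I_c(S)|z^{m-1}$ over clusters with $S\not\subset\Lambda$ or $m>5\ell$ is $O_\prec(\epsilon^3)$.

(b) *Low orders.* Since $|J_c(S)|\le2^mmw$, the terms of $\mathcal J$ with $m<\gamma\ell$ are bounded by
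$$O_\prec(w)\sum_{k\le\gamma\ell}\frac{(192\beta\ell)^k}{k!}\prec\epsilon^{2-5\gamma}\Big(\frac{192e\beta}\gamma\Big)^{\gamma\ell},$$
provided that $\gamma\le192\beta$. Choose $\gamma$ so small that this is $O_\prec(\epsilon^{2-\beta/8})$.

(c) *Clusters in $\Lambda$ with more than $2\nu$ blocks.* By Proposition 1, the sum of $|I_c-J_c|z^{m-1}$ is at most $50\epsilon^{11/5}(1+50z)^{96R}\le50\epsilon^{2.15}$.

(d) *Clusters in $\Lambda$ with at most $2\nu$ blocks and $m\ge\gamma\ell$.* There are at most $2\nu(97Rm)^{2\nu}R_0^m$ of size $m$, and each has $|I_c|+|J_c|\le2^m(1+m)$. Their weighted sum is $O_\prec((4R_0z)^{\gamma\ell-1})$. This is $O_\prec(\epsilon^3)$ when $c$, and hence $z$, is small.

Combining (a)–(d) with (22) gives
$$\sum_{\gamma\ell\le m\le5\ell}|I^{(m)}|z^{m-1}\ge\epsilon^2 .$$
Some $m$ in this range therefore has $|I^{(m)}|z^m\ge\epsilon^3\ge e^{-3m/\gamma}$. This proves the proposition. ∎

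### 7.2. Infinitely many steps

*Proof of Theorem 3(ii).* Replace $h$ by $\min\{h(r),e^{-\sqrt r}\}$. We still have $\liminf_r r^{-1}\ln(1/h(r))=0$. Put $R_1=1$, $F(1)=h(1)$ and
$$F(r)=h(R_n)\qquad\text{for }R_{n-1}<r\le R_n .$$
Let $F_n$ be $F$ truncated at $R_n$. It defines a step profile with $R_0=R_{n-1}$, $R=R_n$ and $\epsilon=B\sqrt{h(R_n)}$, so that $\ell\ge\sqrt{R_n}/2$.

Given $R_{n-1}$, let $c$ be the constant of Proposition 2. There are arbitrarily large $R_n$ such that $n/c\le\ell\le cR_n/n$ for all $B\in[1/n,1]$. With such a choice, there is a finite $M_n$ such that for each $B\in[1/n,1]$ the profile $F_n$ has $|I^{(m)}|\ge n^m$ for some $m\in[n,M_n]$.

We have $\sup|F-F_n|\le h(R_{n+1})$. By the continuity statement of Section 3, if $R_{n+1}$ is large enough, replacing $F_n$ by $F$ changes $I^{(m)}$ by at most $1$ for all $m\le M_n$ and all $B$. Choose the $R_n$ inductively to satisfy both requirements. For each $B$ and all large $n$, there is then $m\ge n$ with $|I^{(m)}|\ge n^m-1$. ∎

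## 8. Conclusions

The VE of [1] cannot be extended to all orders at zero frequency under the sole assumptions that $B$ is small and $F$ decays. Among monotone envelopes for $F$, exponential decay is exactly what guarantees a positive radius of convergence. A power law envelope does not even keep the individual terms bounded in $N$. For band matrices, the terms of the series pass from small to very large when $W$ is of order $\ln(1/B)$.

The origin of all three effects is the function $|T|$, which gives a cluster of many levels the weight of a single second-order resonance.

Several questions remain open. For a fixed wide band we have shown that some terms are very large, but not that the series diverges. Our examples do not include smooth profiles such as the pure power law. We have also not tried to find the smallest order $m_0$ at which (18) holds.

## Appendix. Proof of Proposition 1

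For $m>\ell$, the bound (13) follows from $|I|\le1$ and $|J|\le wm$, since $2^m(1+m)\le50^me^{-11m/5}$. Assume that $m\le\ell$.

### A.1. Reduction to differences over non-resonant blocks

For a function $D$ of sets, write $\nabla_KD(U)=D(U)-D(U\setminus K)$. It suffices to prove that
$$\nabla_{K_1}\cdots\nabla_{K_{2\nu}}(I-J)(U)\prec\epsilon^{9/4} \tag{A.1}$$
whenever $|U|\le\ell$ and $K_1,\dots,K_{2\nu}$ are distinct non-root blocks of $U$.

Indeed, let $S_1,\dots,S_{2\nu}$ be non-root blocks of $S$, and let $D=I-J$. In the alternating sum (5), we may replace $D(U)$ by $D(U)-D(U\setminus S_a)$, successively for each $a$. The set $U\cap S_a$ is a union of blocks of $U$, which can be removed one at a time. This writes $I_c-J_c$ as a signed sum of at most $2^mm^{2\nu}$ expressions of the form (A.1), and (13) follows.

Call $K_a$ *tame* if $\|H_{K_a}^{-1}\|\le\epsilon^{-\gamma}$. These events are independent, and by (4) each fails with probability $O_\prec(\epsilon^\gamma)$. The event that fewer than $\nu$ of the blocks are tame contributes $O_\prec(\epsilon^4)$ to the differences of $I$. The same holds for $J$, since at least $\nu$ blocks other than $L$ are then not tame.

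By inclusion–exclusion, the indicator of the complementary event is a linear combination of the indicators of the events "all blocks in $\mathcal T$ are tame", with $|\mathcal T|\ge\nu$ and coefficients depending only on $\nu$. On such an event, the terms of $J$ with $L\in\mathcal T$ vanish. We expand the differences over the blocks outside $\mathcal T$ and condition on the matrices $H_{K_a}$ for $a\in\mathcal T$.

We are left with the following problem. A union of blocks $X\ni0$ is given, together with between $\nu$ and $2\nu$ further blocks whose tame internal matrices are fixed. For $A\subset\mathcal T$, let $f_A$ and $T_A$ refer to $X$ with the blocks in $A$ added. Let $\nabla$ be the full alternating sum over $A$. We must show that
$$\langle\nabla f_A\rangle=2\sum_{L\subset X,\ L\ne K_0}\Big\langle f_{K_0}\sum_np_n(0)\,\nabla\!\int_{1/w}^\infty\frac{\cos sT_A}{s^2}ds\Big\rangle+O_\prec(\epsilon^{9/4}). \tag{A.2}$$

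Let $V$ be the part of $H$ that joins different blocks. Outside an event of probability $O_\prec(\epsilon^{10})$, which involves only off-diagonal entries, we have $\|V\|\le\epsilon\ell^2$ and $\|v\|\le\ell^2$. We assume these bounds on both sides of (A.2).

We repeatedly use Cauchy's estimate in the following form. If a function of $(\tau_a)_{a\in\mathcal T}$ is analytic and bounded by $1$ for $|\tau_a|\le\epsilon^{-\gamma}$, then its alternating sum over $\tau\in\{0,1\}^{\mathcal T}$ is at most $(2\epsilon^\gamma)^{\nu}\prec\epsilon^4$.

### A.2. No sharp resonance

Suppose that $\|H_{X'}^{-1}\|\le1/w$. For each $a\in\mathcal T$, multiply all entries joining $K_a$ to other blocks by $\tau_a$, where $|\tau_a|\le\epsilon^{-\gamma}$. The values $\tau_a=0$ and $\tau_a=1$ correspond to removing and keeping $K_a$.

The submatrix on the union of the blocks in $\mathcal T$ has an inverse of norm at most $2\epsilon^{-\gamma}$. Eliminating it replaces $H_X$ by $H_X-\Xi$, with $\|\Xi\|\prec\epsilon^{2-3\gamma}$. Let $\psi^\circ,\Sigma^\circ$ refer to $X$ alone. Since $\|\Xi\|/w\prec\epsilon^{2\gamma}$,
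$$\|\psi(\tau)-\psi^\circ\|\prec\epsilon^{2\gamma}\|\psi^\circ\|,\qquad \Sigma(\tau)-\Sigma^\circ=\psi^{\circ T}\,\Xi\,\psi_X(\tau)\prec\epsilon^{2-3\gamma}\|\psi^\circ\|^2 .$$

If $\|\psi^\circ\|\le\epsilon^{-3/4}$, then $\rho(\Sigma(\tau))/\psi(\tau)^T\psi(\tau)$ is analytic and bounded by $1$. Hence $\nabla f_A\prec\epsilon^4$.

If $\|\psi^\circ\|>\epsilon^{-3/4}$, then $f_A\le\epsilon^{3/2}$ for every $A$. This case requires $\|H_{X'}^{-1}\|\ge\epsilon^{-3/4}/(2\ell^2)$, which has probability $O_\prec(\epsilon^{3/4})$ by (4).

The total contribution of this subsection is therefore $O_\prec(\epsilon^{9/4})$.

### A.3. One sharp resonance

It remains to treat the event that $H_{X'}$ has an eigenvalue in $(-w,w)$. Put $g=\epsilon^{1/3}$, so that $wg\le\epsilon^{9/4}$. By (4), apart from an event of probability $O_\prec(wg)$, this is its only eigenvalue in $[-2g,2g]$.

Let $H^0$ be the block-diagonal part of $H_{X'}$, where $K_0'$ counts as one block. For an eigenpair $(\lambda,\phi)=(\lambda_n,\phi_n)$ of a block $L$ of $H^0$, define the event $\mathcal E_{L,n}$ as follows: when $y_L$ is adjusted to make $\lambda=0$, all other eigenvalues of $H^0$ exceed $g$ in modulus. Put
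$$\sigma=\sum_{K\ne L}\phi^TH_{LK}H_K^{-1}H_{KL}\phi,$$
where the sum runs over the blocks of $H^0$. Neither $\mathcal E_{L,n}$ nor $\sigma$ depends on $y_L$, and $\sigma\prec\epsilon^{5/3}$ on $\mathcal E_{L,n}$.

If $\mathcal E_{L,n}$ holds and $\lambda\prec\epsilon$, the Schur formula shows that $H_{X'}$ has exactly one eigenvalue in $[-g/2,g/2]$, namely
$$\lambda-\sigma+O_\prec(\epsilon^3/g^2)=\lambda-\sigma+O_\prec(\epsilon^{7/3}).$$
Conversely, if $H_{X'}$ has an eigenvalue in $(-w,w)$ and no other in $[-2g,2g]$, then $\|V\|\prec\epsilon$ implies that some $\mathcal E_{L,n}$ holds with $\lambda\prec\epsilon$.

The conditional density of $\lambda$ and its derivative are $O_\prec(1)$. At a cost $O_\prec(\epsilon^{9/4})$, we may thus replace the resonant event by the disjoint union of the events
$$\mathcal E_{L,n}\cap\{|\lambda-\sigma|<w\}. \tag{A.3}$$
Each has probability $O_\prec(w)$, and on it $\lambda\prec\epsilon^{5/3}$. In the rest of the proof, $H$ and $\psi$ refer to $X$ with the blocks in $A$ added.

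*The case $L=K_0'$.* The part of $\psi$ outside $K_0$ has norm $O_\prec(\epsilon/g)\|\psi\|$. The equation $\phi^TH\psi=0$ reads $\phi^Tv+\lambda\phi^T\psi+\phi^TV\psi=0$. Hence $|\phi^Tv|\prec\epsilon^{5/3}\|\psi\|$, and
$$f_A\prec\min\{1,\ \epsilon^{10/3}/(\phi^Tv)^2\}.$$
The event (A.3) depends only on $H_{X'}$. Given $H_{X'}$, the variable $\phi^Tv$ is Gaussian with variance at least $\epsilon^2$, because $K_0$ has diameter at most $\ell R_0\le R$. This case contributes $O_\prec(w\epsilon^{2/3})$.

*The case of a non-root block $L$.* Rescale $\psi$ so that $\psi_0=\xi_0$. Then
$$f_A=\rho(\Sigma)\,\xi_0^2/\|\psi\|^2,\qquad f_{K_0}=\rho(\Sigma_{K_0})\,\xi_0^2 .$$
Let $P$ be the projector onto the orthogonal complement of $e_0$ and $\phi$, and let $G_P$ be the inverse of $PHP$ on the range of $P$. Its norm is at most $2/g$. Since $(H-V)\xi$ is a multiple of $e_0$ and $(H-V)\phi=\lambda\phi$, the equations $PH\psi=0$ and $\phi^TH\psi=0$ give
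$$\psi=(1-G_PV)(\xi+u\phi),\qquad u=-\frac{\phi^TV\xi-\phi^TVG_PV\xi}{\lambda-\phi^TVG_PV\phi}.$$
Replacing $G_P$ by the inverse of $P(H-V)P$ changes the numerator and denominator by $O_\prec(\epsilon^{7/3})$. The vector $V\xi$ vanishes on $K_0$, and $V\phi$ vanishes on $L$. Therefore
$$u=-\frac{T_A+O_\prec(\epsilon^{7/3})}{\lambda-\sigma-\theta_A+O_\prec(\epsilon^{7/3})},\qquad \theta_A=\sum_{a\in A}\phi^TH_{LK_a}H_{K_a}^{-1}H_{K_aL}\phi . \tag{A.4}$$

We also have $\|\psi\|^2=(1+u^2)(1+O_\prec(\epsilon^{2/3}))$. Evaluating $\xi^TH\psi$ in two ways gives $\xi_0^2(\Sigma_{K_0}-\Sigma)=\xi^TV\psi\prec\epsilon\|\psi\|$. It follows that
$$f_A=\frac{f_{K_0}}{1+u^2}+O_\prec(\epsilon^{2/3}).$$

Now integrate over $x=\lambda-\sigma\in(-w,w)$. The density is $p_n(0)+O_\prec(\epsilon^{5/3})$. The function $x^2/(x^2+T^2)$ has gradient at most $(x^2+T^2)^{-1/2}$. Dropping the error terms in (A.4) therefore changes the integrand by $O_\prec(\min\{1,\epsilon^{7/3}/|x-\theta_A|\})$, whose integral is $O_\prec(\epsilon^{7/3})$.

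Up to $O_\prec(\epsilon^{7/3})$, the integral of $f_A$ is thus $p_n(0)f_{K_0}$ times
$$\int_{-w}^w\frac{(x-\theta_A)^2\,dx}{(x-\theta_A)^2+T_A^2}=2w-\pi|T_A|+\int_{|x|>w}\frac{T_A^2\,dx}{(x-\theta_A)^2+T_A^2}.$$
Using $\pi|T|=2\int_0^\infty(1-\cos sT)s^{-2}ds$, we rewrite this as
$$2\int_{1/w}^\infty\frac{\cos sT_A}{s^2}ds\;-\;2\int_0^{1/w}\frac{1-\cos sT_A}{s^2}ds\;+\int_{|x|>w}\frac{T_A^2\,dx}{(x-\theta_A)^2+T_A^2}. \tag{A.5}$$

Both $\theta_A$ and $T_A-T_\emptyset$ are sums over $a\in A$ of terms of size $O_\prec(\epsilon^{2-\gamma})$. Multiply these terms by $\tau_a$ with $|\tau_a|\le\epsilon^{-\gamma}$. The sums remain smaller than $w/10$, so the last denominator in (A.5) has modulus at least $(x^2+T_\emptyset^2)/2$. The last two integrals in (A.5) are then analytic in $\tau$ and bounded by $C(|T_\emptyset|+w)\prec\epsilon$. By Cauchy's estimate, their alternating sums are $O_\prec(\epsilon^4)$.

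The first term of (A.5) gives the right-hand side of (A.2), restricted to the events $\mathcal E_{L,n}$. This term is bounded by $2w$. Applying the second estimate in (4) to $H^0$ and letting $x\to0$ gives
$$\Big\langle\sum_{L,n}p_n(0)\,\mathbf 1\{\mathcal E_{L,n}\text{ fails}\}\Big\rangle\prec g .$$
Removing the restriction therefore costs $O_\prec(wg)$. This proves (A.2), and with it Proposition 1. ∎
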